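# A short convexity proof for the generalized Fischer–Burmeister penalty in binary quadratic programs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Binary quadratic program; Generalized Fischer–Burmeister function; Strict convexity

**Abstract.** Chen, Li and Wu showed that, for every $p\ge 2$, the generalized Fischer–Burmeister penalty $\psi_p(1+t,1-t)$ is strictly convex on each of the two half-lines where $|t|>\sqrt{2^{1/3}-1}$. We give a short proof of this theorem from the arithmetic–geometric mean, Jensen and Bernoulli inequalities, with no numerical estimates. We then deduce their convexity statements for the associated smoothing function, with two corrections that we show to be necessary: the barrier threshold depends on the penalty parameter, and for $p=2$ the region of convexity must be shrunk by an arbitrarily small amount.

## 1. Introduction

The setting of this note is the binary quadratic program (BQP)

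$$\min\ f(x):=x^TQx+c^Tx\quad\text{over}\quad x\in\{-1,1\}^n, \tag{1}$$

with $Q\in\mathbb R^{n\times n}$ symmetric and $c\in\mathbb R^n$. Continuation methods replace the discrete constraint by a penalty and use a logarithmic barrier to convexify the problem; see Ng [6] and Murray and Ng [5]. Pan, Tan and Jiang [7] built such a penalty from the Fischer–Burmeister function. Chen, Li and Wu [2] extended their method to the functions

$$\phi_p(a,b):=\|(a,b)\|_p-(a+b),\qquad \psi_p(a,b):=\tfrac12\,\phi_p(a,b)^2,\qquad p>1, \tag{2}$$

where $p=2$ is the Fischer–Burmeister case. The main theorem of [2], Proposition 2.1 there, says that for every $p\ge2$ the function $\phi_p(1+t,1-t)$ is strictly convex on $\mathbb R$, and $\psi_p(1+t,1-t)$ is strictly convex on each side of $[-t_0,t_0]$, where

$$t_0:=\sqrt{2^{1/3}-1}.$$

The proof in [2] first determines the sign of the second derivative at $t_0$. This takes five auxiliary minorants in the variable $p$ and a seven-branch derivative written out in the appendices. A third derivative and a lemma on products then carry the sign to other values of $t$. Later, Li, Chang and Chen [4] estimated intervals of convexity for plane sections of NCP-functions, and the monograph [1] surveys this class of functions. We know of no proof of the theorem other than the one in [2], although we have not been able to compare with the full texts of [1,4].

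Our proof compares the exponent $p$ with the exponent $2$ directly, at every $t\in(0,1)$. The second derivative of the penalty is a difference of two terms. We bound each by an inequality that is an equality for $p=2$, and the factors $p-1$ in the two bounds cancel. What remains is the condition $(1+t^2)^3>2$, that is, $t>t_0$. Both inequalities rest on classical ideas. The first is the comparison of a generalized logarithmic mean with the geometric mean [8], and the second starts from interpolation between the $1$-norm and the $p$-norm [3]. We prove both in full.

Section 2 proves the main theorem for all $p\ge2$. Section 3 derives its application to the smoothing function, [2, Proposition 3.1], with the two corrections stated in the abstract. No result of [2] or [7] is used.

## 2. Convexity of the penalty based on the $\phi_p$ function

Throughout, we write $a=1+t$, $b=1-t$ and

$$N(t):=\|(a,b)\|_p,\qquad h(t):=\psi_p(1+t,1-t)=\tfrac12\,(N(t)-2)^2 .$$

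Thus $\phi_p(1+t,1-t)=N(t)-2$. The functions $N$ and $h$ are even, and $N(t)\ge1+|t|$. They are twice continuously differentiable on $\mathbb R$ if $p\ge2$, and on $(-1,1)$ for every $p>1$. Differentiating $N^p=|a|^p+|b|^p$ gives

$$N'=N^{1-p}\big(|a|^{p-2}a-|b|^{p-2}b\big), \tag{3}$$

with the convention $0^0=1$. In particular, $N'>0$ for $t>0$. Differentiating again,

$$N''=(p-1)N^{1-2p}\Big[\big(|a|^p+|b|^p\big)\big(|a|^{p-2}+|b|^{p-2}\big)-\big(|a|^{p-2}a-|b|^{p-2}b\big)^2\Big].$$

The bracket equals $|ab|^{p-2}(a+b)^2$, and $a+b=2$. Hence

$$N''=4(p-1)\,|ab|^{p-2}N^{1-2p},\qquad h''=(N')^2-(2-N)N''. \tag{4}$$

One lemma is needed before the main proposition.

**Lemma 2.1.** *Let $p\ge2$, $0<t<1$ and $w:=\sqrt{2/(1+t^2)}$. Then the following hold.*

*(a) $(p-1)\,t^2NN''\le (N')^2$.*

*(b) $2/N-1\le(p-1)(w-1)$, with strict inequality if $p>2$.*

**Proof.** (a) For $0\le s\le t$, the arithmetic–geometric mean inequality gives

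$$(1+s)^{p-2}+(1-s)^{p-2}\ \ge\ 2(1-s^2)^{(p-2)/2}\ \ge\ 2(ab)^{(p-2)/2}.$$

Integrating over $[0,t]$ yields $a^{p-1}-b^{p-1}\ge2(p-1)\,t\,(ab)^{(p-2)/2}$. Square this, multiply by $N^{2-2p}$, and compare with (3) and (4).

(b) Jensen's inequality for $s\mapsto s^{p-1}$, with weights $a/2$ and $b/2$, gives

$$\frac{N^p}{2}=\frac a2\,a^{p-1}+\frac b2\,b^{p-1}\ \ge\ \Big(\frac{a^2+b^2}{2}\Big)^{p-1}=(1+t^2)^{p-1}.$$

Equivalently, $2/N\le w^{2-2/p}$. Bernoulli's inequality with exponent $1-2/p\in[0,1)$, followed by $1<w<2\le p$, now gives

$$\frac2N\ \le\ w\cdot w^{1-2/p}\ \le\ w+\frac wp\,(p-2)(w-1)\ \le\ w+(p-2)(w-1).$$

The last inequality is strict if $p>2$. Subtracting $1$ proves (b). □

**Proposition 2.1** (Chen, Li and Wu [2]). *For every $p\ge2$, the following hold.*

*(a) The function $\phi_p(1+t,1-t)$ is strictly convex on $\mathbb R$.*

*(b) The function $h(t)=\psi_p(1+t,1-t)$ satisfies $h''(t)>0$ for $|t|>t_0$, and also for $|t|=t_0$ if $p>2$. In particular, it is strictly convex on $(-\infty,-t_0]$ and on $[t_0,\infty)$.*

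**Proof.** (a) By (4), $N''>0$ except possibly at $t=\pm1$, so $N'$ is strictly increasing.

(b) Since $h$ is even, we may assume $t>0$. If $t\ge1$, then $N\ge2$, and (4) gives $h''\ge(N')^2>0$. If $0<t<1$, we apply Lemma 2.1(b) and then Lemma 2.1(a):

$$
\begin{aligned}
h''&=(N')^2-\Big(\frac2N-1\Big)NN''\\
&\ge (N')^2-(p-1)(w-1)NN''\\
&\ge \frac{(N')^2}{t^2}\,\big(1+t^2-w\big).
\end{aligned} \tag{5}
$$

The factor $1+t^2-w$ has the sign of $(1+t^2)^3-2$, so it is positive for $t>t_0$ and zero at $t_0$. For $p>2$ the first inequality in (5) is strict, so $h''(t_0)>0$ as well. □

This completes the proof of the main theorem. The same formulas show how sharp it is.

**Remark 2.1.** For $p=2$, both parts of Lemma 2.1 are equalities, and so is (5). Hence $h''<0$ on $(0,t_0)$ and $h''(t_0)=0$. Therefore $t_0$ is the smallest constant that works for all $p\ge2$, and the strict positivity at $t_0$ stated in [2, Lemma 2.2] requires $p>2$.

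**Remark 2.2.** Fix $p\ge2$. For $0\le t<1$, (3) and (4) give

$$\frac{h''}{NN''}=\frac{(a^{p-1}-b^{p-1})^2}{4(p-1)(ab)^{p-2}}+1-\frac2N .$$

The right side is strictly increasing in $t$, because $a^{p-1}-b^{p-1}$ and $N$ increase while $ab$ decreases. It is negative at $0$ and nonnegative at $t_0$. Its unique zero $t_p\in(0,t_0]$ therefore describes the convexity of $h$ exactly: $h''<0$ for $|t|<t_p$ and $h''>0$ for $|t|>t_p$.

## 3. Global smoothing function for BQP

For $\alpha,\tau>0$ and $x\in(-1,1)^n$, the continuation algorithm of [2] minimizes

$$\Phi(x,\alpha,\tau):=f(x)+\alpha\sum_{i=1}^n h(x_i)-\tau\sum_{i=1}^n\big[\ln(1+x_i)+\ln(1-x_i)\big]. \tag{6}$$

Let $\lambda:=\max\{0,-\lambda_{\min}(Q)\}$. For $0<r<1$, let

$$D_r:=\{x\in\mathbb R^n : r<|x_i|<1,\ i=1,\dots,n\}.$$

This set is a disjoint union of $2^n$ open boxes, and convexity on $D_r$ means convexity on each box. As in [2,5,7], the idea is to let a diagonal Hessian dominate that of $f$.

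**Proposition 3.1.** *The function $\Phi$ in (6) has the following properties.*

*(a) Let $p>1$ and $\alpha>0$. If $\tau>\lambda+2(p-1)\alpha$, then $\Phi(\cdot,\alpha,\tau)$ is strictly convex on $(-1,1)^n$.*

*(b) Let $p\ge2$ and $t_0\le r<1$, with $r>t_0$ if $p=2$. There is $\hat\alpha>0$ such that $\Phi(\cdot,\alpha,\tau)$ is strictly convex on $D_r$ for all $\alpha>\hat\alpha$ and all $\tau>0$.*

**Proof.** Put $\beta(t):=(1+t)^{-2}+(1-t)^{-2}$, so that $\beta\ge2$ on $(-1,1)$. Then

$$\nabla^2_{xx}\Phi=2Q+\operatorname{diag}\big(\alpha h''(x_i)+\tau\beta(x_i)\big)_{i=1}^n. \tag{7}$$

(a) For $|t|<1$ we have $N\ge1$ and $2-N\le1-|t|\le1-t^2$. By (4),

$$h''\ge-(1-t^2)N''\ge-4(p-1)(1-t^2)^{p-1}\ge-4(p-1).$$

Every eigenvalue of (7) is thus at least $2\tau-2\lambda-4(p-1)\alpha>0$.

(b) By Proposition 2.1(b) and continuity, $m:=\min_{r\le t\le1}h''(t)$ is positive. On $D_r$, every eigenvalue of (7) exceeds $\alpha m-2\lambda$. Any positive $\hat\alpha\ge2\lambda/m$ will therefore do. □

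**Remark 3.1.** As printed, [2, Proposition 3.1] has a threshold for $\tau$ that does not depend on $\alpha$ in (a), and it takes $r=t_0$ in (b) even for $p=2$. Neither is possible in general.

(i) By (4), $h''(0)=-(2-2^{1/p})N''(0)<0$. For fixed $\tau$, the matrix (7) at $x=0$ is therefore negative definite once $\alpha$ is large.

(ii) Let $p=2$ and $\lambda>0$. At $x=(t_0,\dots,t_0)$, the matrix (7) equals $2Q+\tau\beta(t_0)I$. If $\tau<2\lambda/\beta(t_0)$, it has a negative eigenvalue whatever $\alpha$ is. By continuity, the same holds at nearby points of $D_{t_0}$.

The argument given in [2] also lets the threshold in (a) depend on $\alpha$, and its estimate in (b) is made for $|t|>0.51>t_0$. Both of these versions are contained in Proposition 3.1.

**Remark 3.2.** If $r>t_0$, then $\hat\alpha$ can be chosen independently of $p\ge2$. Indeed, for $0<t<1$ we have $N\le\|(a,b)\|_{p-1}$, so (3) gives

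$$N'\ \ge\ \frac{a^{p-1}-b^{p-1}}{a^{p-1}+b^{p-1}}\ \ge\ \frac{a-b}{a+b}=t .$$

Then (5) yields $h''\ge1+t^2-w$ on $[t_0,1)$. This lower bound increases with $t$, so $m\ge1+r^2-\sqrt{2/(1+r^2)}>0$.
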